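# Per-Node Tracking in Networked Time-Varying Convex Optimization: Arbitrary Order and a Sharp Threshold for Size Independence

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider a network of $n$ nodes tracking the minimizer of strongly convex node costs plus a smooth convex coupling along the edges, sampled with period $h$. Each node's optimal trajectory is assumed to have $r$-th derivative bounded by $\sigma$. We give a globally convergent prediction-correction method with error $O(h^r)$ that needs one stored sample and one vector exchange per period. We then determine when the worst-case error at every node can be independent of $n$. Let $\kappa$ be the condition number and $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. On a family of bounded-degree graphs whose balls grow at exponential rate $b$, with a fixed number $K$ of exchanges per period, this is possible if and only if $bq^2<1$. For the worst graph of maximum degree $\Delta\ge3$, with $(\Delta-1)q^2\ge1$ and messages of unrestricted size, the minimax per-node error is asymptotic to $\frac{\sigma}{r!}\big(\frac{h\log n}{2K\log(1/q)}\big)^r$ as $n\to\infty$.**

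## I. Introduction

Let node $i$ of a connected undirected graph own a variable $y^i\in\mathbb R^p$, and write $y=[y^1;\dots;y^n]$. The task of the network is to follow

$$y^*(t)=\operatorname*{argmin}_{y\in\mathbb R^{np}}F(y;t),\qquad F=\Phi+G,\tag{1}$$

where $\Phi$ collects the private costs and $G$ couples neighbors. Each node acts on its own block, so we are mainly interested in the error of an individual node.

Simonetto, Mokhtari, Koppel, Leus and Ribeiro [1] introduced the DePCoT algorithm for (1). Their Theorem 1 gives a Euclidean error of $O(h^2)$. It uses Hessians, mixed derivatives, a joint condition on $h$ and the stepsize, and order $\log(1/h)$ exchanges per sample. Newton corrections were added in [2]. Arbitrary order $O(h^r)$ was obtained in the centralized setting in [3] for time-invariant Hessians, and in general by the SHARP method [4]. With an accelerated corrector, SHARP takes $\Theta(\sqrt\kappa(r+\log\kappa))$ gradient steps per sample, each of which costs an exchange on a network. For $r=1$, the optimal dependence on $\kappa$ of first-order methods is found in [5].

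All these bounds concern the Euclidean norm of the stacked error. If every node's trajectory has an $r$-th derivative of size $\sigma$, the best of them guarantees a given node only $O(\sqrt n\,\sigma h^r)$. We replace $\sqrt n$ by the correct dependence on the network.

After defining the method (Section II), we prove the following under curvature bounds and smoothness of the trajectory (Section III).

- One exchange per sample gives order $h^r$, for every $h$ and every starting point. The per-node constant is $O(\log^r n)$ on every graph (Theorem 1).
- On each graph, one static quantity bounds the minimax per-node error from both sides (Theorem 2).
- On each bounded-degree family, size-independent tracking is possible exactly when $bq^2<1$ (Theorem 3).
- At and beyond this threshold, we find the leading constant for the worst graph of a given degree, allowing unrestricted messages (Theorem 4).
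- If the data rather than the trajectory are assumed smooth, size independence persists below the threshold. Above it, the worst-case error for quadratic costs grows as an explicit power of $n$ times $\log^r n$ (Theorem 5).

Several ingredients are borrowed. Extrapolating past solutions is the predictor of [4], and holding one sample while an accelerated method runs comes from [5]. Decay at rate $q$ in inverses of sparse matrices is due to [6]; see [7] for multi-agent optimization. Our patch corrector is an overlapping Schwarz step [8], and [9] proves maximum-norm convergence of such steps for static problems on graphs of polynomial growth. Sufficient conditions comparing graph growth with sensitivity decay appear in [10], for competitive ratios.

The closest lower bound is that of [11]. By placing data on a distant sphere of a tree-like graph, it shows that one coordinate of a well-conditioned sparse linear system can require $n^{\Omega(1)}$ queries. That result is static and does not locate a threshold. We combine its idea with flows on trees, as in [12], and with a passage to a subtree in the spirit of [13]. Section IV evaluates the formulas on an example, and the Appendix contains all proofs.

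## II. Problem formulation and algorithm definition

Let $\mathcal G$ be the graph, $\mathcal N^i$ the neighborhood of node $i$, and $d(i,j)$ the graph distance. Let $B(i,R)$ and $S(i,R)$ be the closed ball and the sphere of radius $R$, and put $V(R)=\max_i|B(i,R)|$. We write $\|\cdot\|$ for the Euclidean norm, $\|y\|_\infty=\max_i\|y^i\|$, and $y_B$ for the restriction of $y$ to a node set $B$. As in [1],

$$\Phi(y;t)=\sum_i\phi^i(y^i;t),\qquad G(y;t)=\sum_i\sum_{j\in\mathcal N^i\cup\{i\}}g^{i,j}(y^i,y^j;t).$$

Each node has access to the terms containing its variable. With $m$ the strong convexity constant of $\Phi$ and $L$ the smoothness constant of $G$ (Assumption 1 below), set

$$\kappa=1+\frac Lm,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\tau=\log\frac1q .$$

In period $k$, the nodes observe their costs at $t_k=kh$, perform $K\ge1$ synchronous exchanges with their neighbors, and output $y_k^i$. The graph and the problem constants are known to all.

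A general *protocol* may use messages of any size, unlimited computation, randomization, and each node's whole cost history on $[0,t_k]$. Our lower bounds hold for all protocols. A protocol is *light* if each message is one vector in $\mathbb R^p$, and it uses only gradients of the $g^{i,j}$ and proximal steps on the $\phi^i$, for one stored sample at a time.

### A. Prediction from delayed corrections

A *corrector* is a decentralized routine that takes a sample $F(\cdot;t)$ and a guess $x$, and returns an estimate of $y^*(t)$. Fix integers $J,P\ge1$. We launch a corrector every $P$ periods and allow it $JP$ periods to finish. Let $z_\nu$ be the result for the sample at $t_{\nu P}$, with $z_\nu=y_0$ for $\nu<0$.

With $\nu=\lfloor k/P\rfloor$ and $\xi=k/P-\nu+J$, the output is the Lagrange extrapolation of the last $r$ finished results:

$$y_k=\sum_{l=0}^{r-1}c_l(\xi)\,z_{\nu-J-l},\qquad c_l(\xi)=\prod_{\substack{0\le l'<r\\ l'\ne l}}\frac{\xi+l'}{l'-l}.\tag{2}$$

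This step needs no communication.

**Algorithm 1** Localized prediction-correction tracking at node $i$

> For $k=0,1,2,\dots$
> 1. Compute and output $y_k^i$ by (2).
> 2. If $P$ divides $k$, store the local costs at $t_k$ and launch a corrector from $x^i=y_k^i$.
> 3. Use the $K$ exchanges of the period to advance the running correctors.

### B. Localized correction

For a fixed sample, define the map

$$\mathcal T(w)^i=\operatorname*{argmin}_{v\in\mathbb R^p}\Big\{\phi^i(v)+\langle\nabla_{y^i}G(w),v\rangle+\frac L2\|v-w^i\|^2\Big\},\tag{3}$$

which costs one exchange. We use three correctors.

*Gradient corrector with $N$ steps.* Set $v_1=w_1=\mathcal T(x)$, iterate

$$v_{l+1}=\mathcal T(w_l),\qquad w_{l+1}=v_{l+1}+q(v_{l+1}-v_l),\tag{4}$$

and return $v_N$. This takes $N$ exchanges.

*Patch corrector of radius $R$.* For each $i$, freeze the variables outside $B(i,R-1)$ at $x$, and apply the gradient corrector with $4R-3$ steps to the remaining variables. Node $i$ returns its own block from its own patch. Each node takes part in at most $V(R)$ patches, so $(4R-3)V(R)$ single-vector exchanges suffice.

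*Full-information corrector of radius $R$.* In $R$ exchanges, node $i$ gathers $x_{B(i,R)}$ and the costs of the nodes in $B(i,R-1)$. Among all $w$ defined on $B(i,R)$ with $\nabla_{y^j}F(w)=0$ for $j\in B(i,R-1)$, it selects one minimizing $\max_{j\in B(i,R)}\|w^j-x^j\|$, and returns $w^i$. A minimizer exists because the feasible set is closed and contains the restriction of $y^*$.

With $J=1$, the first two correctors give light protocols.

## III. Convergence analysis

We work under two assumptions.

**Assumption 1.** The functions $\phi^i$ and $g^{i,j}$ are twice continuously differentiable in the decision variables. There are $m,L>0$ such that $\nabla_{yy}\Phi\succeq mI$ and $0\preceq\nabla_{yy}G\preceq LI$ for all $y$ and $t$.

**Assumption 2.** For an integer $r\ge1$, the trajectory $y^*$ is of class $C^{r-1}$, and the $(r-1)$-th derivative of its $i$-th block is $\sigma_i$-Lipschitz, with $\sigma_i\le\sigma$.

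No upper bound on $\nabla_{yy}\Phi$ is needed. If a bound $M$ is available, as in [1], one may move $\phi^i-\frac m2\|\cdot\|^2$ into $g^{i,i}$. Then (3) is a plain gradient step and $\kappa=(L+M)/m$.

Let $\bar\sigma\le\sqrt n\,\sigma$ be the Euclidean Lipschitz constant of the $(r-1)$-th derivative of $y^*$. To describe transients, extend $y^*$ to $t<0$ by its Taylor polynomial of degree $r-1$ at $0$, which preserves all these Lipschitz constants. Put

$$e_0=\max_{1\le l\le J+r-1}\|y_0-y^*(-lPh)\|_\infty,$$

and let $\bar e_0$ be its Euclidean analogue.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and choose $N\ge1$ with*

$$6^r\sqrt{\kappa V(N)}\;q^{(N-1)/4}\le1.\tag{5}$$

*Run Algorithm 1 with the $N$-step gradient corrector, $J=1$ and $P=\lceil N/K\rceil$. For all $h>0$, all $y_0$, and all $i$ and $k$,*

$$\|y_k^i-y^{*i}(t_k)\|\le6^re_0\,2^{-\lfloor k/(rP)\rfloor}+2(r+1)(Ph)^r\max_j2^{-d(i,j)/N}\sigma_j,\tag{6}$$

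$$\|y_k-y^*(t_k)\|\le6^r\bar e_0\,2^{-\lfloor k/(rP)\rfloor}+2(r+1)(Ph)^r\bar\sigma.\tag{7}$$

*For (7) alone, $V(N)$ may be replaced by $1$ in (5).*

The derivative bounds of [1], together with the usual bound on $\nabla_{tty}F$, imply Assumption 2 with $r=2$ [4, Prop. 3.8]. Thus (7) gives the $O(h^2)$ accuracy of [1, Theorem 1] with $K=1$, without Hessians and without a restriction on $h$. In return, nodes must keep a sample for $P$ periods.

Bound (6) is local, since the variation of distant nodes is discounted exponentially. As $V(N)\le n$, the choice $N=1+\lceil\frac2\tau\log(36^r\kappa n)\rceil$ satisfies (5) on every graph. Since $2/\tau\le\sqrt\kappa$, for fixed $r$ the asymptotic error at every node is

$$O\big(\sigma\,(h\sqrt\kappa\,\log(2\kappa n))^r\big).$$

To decide whether the dependence on $n$ can be removed, define the minimax per-node error

$$\mathcal E(\mathcal G)=\inf_{\text{protocols}}\ \sup_F\ \limsup_{k\to\infty}\ \mathbb E\,\|y_k-y^*(t_k)\|_\infty .$$

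The supremum is over costs satisfying Assumptions 1 and 2 with given $p,m,L,r$ and $\sigma>0$.

Call a symmetric matrix $H$ *admissible* if $H=D+C$, where $D\succeq mI$ is block diagonal, $0\preceq C\preceq LI$, and $C^{ij}=0$ whenever $d(i,j)>1$. Define

$$\mu(R)=\sup\big\{\|u^o\|:\ o\text{ a node},\ H\text{ admissible},\ \|u\|_\infty\le1,\ (Hu)_{B(o,R-1)}=0\big\}.$$

This measures how far a node's optimum can move without any change in the costs at distance less than $R$. It vanishes when $R$ exceeds the diameter.

**Theorem 2.** *For any graph $\mathcal G$, let $R_*$ be the least $R\ge1$ with $\mu(R)\le6^{-r}$. Then*

$$\frac{\sigma h^r}{6^r\,r!}\Big\lfloor\frac{(R_*-2)_+}K\Big\rfloor^r\le\mathcal E(\mathcal G)\le2(r+1)\,\sigma h^r\Big\lceil\frac{R_*}K\Big\rceil^r .$$

When $R_*\ge K+2$, the two sides differ by a factor bounded in terms of $r$ alone.

We next give a geometric criterion. Let $\mathcal F$ be a family of finite connected graphs with uniformly bounded degrees, and let $V_{\mathcal F}(R)$ be the largest value of $V(R)$ in the family. This function is submultiplicative, so the *growth rate*

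$$b=\lim_{R\to\infty}V_{\mathcal F}(R)^{1/R}=\inf_{R\ge1}V_{\mathcal F}(R)^{1/R}$$

exists.

**Theorem 3.** *Let $\mathcal F$ be such a family, and fix $r,K\ge1$.*

*(a) If $bq^2<1$, there are an integer $P$, depending only on $\mathcal F,\kappa,r,K$, and a light protocol such that, on every graph of $\mathcal F$ and under Assumptions 1 and 2,*

$$\|y_k-y^*(t_k)\|_\infty\le6^re_0\,2^{-\lfloor k/(rP)\rfloor}+2(r+1)\,\sigma(Ph)^r\qquad\text{for all }h,\ y_0,\ k.$$

*(b) If $bq^2\ge1$, then $\sup_{\mathcal G\in\mathcal F}\mathcal E(\mathcal G)=\infty$ for every $h>0$.*

Grids of fixed dimension have $b=1$ and fall under (a) for every $\kappa$. For $b>1$, the transition occurs at

$$\kappa_c=\Big(\frac{\sqrt b+1}{\sqrt b-1}\Big)^2 .$$

The family of all graphs of maximum degree at most $\Delta\ge3$ has $b=\Delta-1$ and $V(R)\le3b^R$. Let $\mathcal E(n,\Delta)$ be the largest $\mathcal E(\mathcal G)$ among its members with at most $n$ nodes.

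**Theorem 4.** *Fix $\Delta\ge3$, $r$, $K$ and $\kappa$ with $(\Delta-1)q^2\ge1$. As $n\to\infty$, uniformly in $h$ and $\sigma$,*

$$\mathcal E(n,\Delta)=(1+o(1))\,\frac\sigma{r!}\Big(\frac{h\log n}{2K\tau}\Big)^r .$$

We attain this constant with the full-information corrector. The light protocol of Theorem 1 is asymptotically within a factor depending only on $r$.

Finally, smoothness may be imposed on the costs, as in [1], rather than on the trajectory.

**Theorem 5.** *(a) Let Assumption 1 hold. Suppose $\nabla_yF$ is $C^r$ in $(y,t)$, and its partial derivatives of orders $1$ to $r$ are bounded by $\beta$ as multilinear maps in the norm $\|\cdot\|_\infty$. On a bounded-degree family with $bq^2<1$, Assumption 2 then holds with $\sigma$ depending only on $\mathcal F,m,L,r,\beta$.*

*(b) Define $\mathcal E'(n,\Delta)$ as $\mathcal E(n,\Delta)$, but over the costs $F=\frac12y^THy-a(t)^Ty$, where $H$ is constant and admissible and $a^{(r-1)}$ is $\beta$-Lipschitz in $\|\cdot\|_\infty$. For fixed $\Delta\ge3,m,L,r,K$ and $b=\Delta-1$, as $n\to\infty$,*

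$$\frac{\mathcal E'(n,\Delta)}{\beta h^r}=\begin{cases}O(1),&bq^2<1,\\ \Theta(\log^{r+1}n),&bq^2=1,\\ \Theta(n^\gamma\log^rn),&bq^2>1,\end{cases}\qquad\gamma=\frac12-\frac\tau{\log b}.$$

The lower bounds in this section are worst-case statements. Costs with additional structure may be easier to track.

## IV. Numerical illustration

The following values come from the formulas above, not from simulations.

| Maximum degree $\Delta$ | 3 | 4 | 5 | 10 | 13 |
|---|---|---|---|---|---|
| Threshold $\kappa_c$ | 33.97 | 13.93 | 9 | 4 | 3.28 |

The transition therefore occurs for quite well-conditioned problems.

For a hard instance at the threshold, take $\Delta=5$, $m=1$ and $L=8$, so that $\kappa=9$ and $q=1/2$. On the complete 4-ary tree, with $\pi(j)$ the parent of $j$, consider

$$\tfrac12\|y\|^2+\sum_{j\ne\text{root}}\big(y^j-\alpha_jy^{\pi(j)}\big)^2,$$

where $\alpha_j=1/\sqrt8$ for the children of the root and $\alpha_j=1/2$ otherwise. At the vector equal to $1$ at the root and $1/\sqrt2$ elsewhere, the gradient vanishes except at the leaves. Linear terms at the leaves can thus move the root's optimum more than any other node's, while news of the change needs about $\log_4n$ exchanges to reach the root. Theorem 4 gives $\mathcal E(n,5)\sim\sigma(h\log_4n/K)^r/r!$. Raising $\kappa$ to $25$ gives $\gamma\approx0.21$ in Theorem 5.

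## Appendix: Proofs

### A. From correction to tracking

**Lemma 1.** *Let $|\cdot|$ be a norm in which the $(r-1)$-th derivative of $y^*$ is $\varsigma$-Lipschitz. Suppose the corrector finishes within $JP$ periods and its result satisfies $|z-y^*(t)|\le\theta|x-y^*(t)|$ for all $x$ and $t$. Put $\Lambda=2^{r-1}\binom{J+r}{r-1}$ and $W=J+r-1$. If $\Lambda\theta\le\rho$ with $0<\rho<1$, then*

$$|y_k-y^*(t_k)|\le\Lambda e_0\,\rho^{\lfloor k/(WP)\rfloor}+\binom{J+r}r\frac{\varsigma(Ph)^r}{1-\rho},$$

*where $e_0$ is measured in $|\cdot|$.*

*Proof.* Since $J\le\xi<J+1$,

$$\sum_l|c_l(\xi)|\le\prod_{l'=1}^{r-1}(J+1+l')\sum_{l=0}^{r-1}\frac1{l!\,(r-1-l)!}=\Lambda .$$

A scalar function with $\varsigma$-Lipschitz $(r-1)$-th derivative has $r$-th divided differences bounded by $\varsigma/r!$. Apply this to $y^*$ composed with each linear functional of dual norm one. It follows that extrapolating exact values of $y^*$ in (2) has error at most

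$$\frac{\varsigma(Ph)^r}{r!}\prod_{l=0}^{r-1}(\xi+l)\le\binom{J+r}r\varsigma(Ph)^r=:\eta .$$

Therefore

$$|y_k-y^*(t_k)|\le\eta+\Lambda\max_{\nu-W\le\nu'\le\nu-J}|z_{\nu'}-y^*(\nu'Ph)| .$$

We use induction on $\nu=\lfloor k/P\rfloor$. An index $\nu'<0$ occurs only when $\nu<W$, and contributes at most $\Lambda e_0$ to the last term. An index $\nu'\ge0$ contributes at most

$$\rho\,|y_{\nu'P}-y^*(t_{\nu'P})|\le\Lambda e_0\,\rho^{1+\lfloor\nu'/W\rfloor}+\frac{\rho\eta}{1-\rho}.$$

Since $1+\lfloor\nu'/W\rfloor\ge\lfloor\nu/W\rfloor=\lfloor k/(WP)\rfloor$, the claim follows. ∎

For $J=1$ we have $\Lambda=2^{r-2}r(r+1)\le6^r/4$. Hence

$$\theta\le2\cdot6^{-r}\quad\Longrightarrow\quad|y_k-y^*(t_k)|\le6^re_0\,2^{-\lfloor k/(rP)\rfloor}+2(r+1)\varsigma(Ph)^r.\tag{8}$$

### B. Proof of Theorem 1

Fix a sample with minimizer $y^*$. Split $F$ into $G+\frac m2\|\cdot\|^2$, which is $m$-strongly convex and $(L+m)$-smooth, and the convex function $\Phi-\frac m2\|\cdot\|^2$. Then (3) is the proximal gradient map with stepsize $1/(L+m)$, and (4) is the V-FISTA method started at $v_1$. For such a splitting, [14, Theorems 10.16 and 10.42] give, respectively,

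$$F(v_1)-F(y^*)+\tfrac{L+m}2\|v_1-y^*\|^2\le\tfrac{L+m}2\|x-y^*\|^2,$$

$$F(v_N)-F(y^*)\le(1-\kappa^{-1/2})^{N-1}\big(F(v_1)-F(y^*)+\tfrac m2\|v_1-y^*\|^2\big).$$

Strong convexity and the inequality $(1-\kappa^{-1/2})^2\le q$ yield

$$\|v_N-y^*\|\le\epsilon_N\|x-y^*\|,\qquad\epsilon_N=\sqrt\kappa\,q^{(N-1)/4}.\tag{9}$$

With (8), this proves (7) whenever $6^r\epsilon_N\le1$.

The block $v_N^i$ depends on $x$ only through $x_{B(i,N)}$. Replace $x$ by $y^*$ outside that ball and apply (9) to the modified vector. This gives

$$\|v_N^i-y^{*i}\|\le\epsilon_N\sqrt{V(N)}\max_{j\in B(i,N)}\|x^j-y^{*j}\| .$$

Fix a node $o$ and use the norm $|v|=\max_j2^{-d(o,j)/N}\|v^j\|$. The weights of nodes within distance $N$ of each other differ by a factor of at most $2$. So the corrector satisfies the hypothesis of Lemma 1 with $\theta=2\epsilon_N\sqrt{V(N)}\le2\cdot6^{-r}$. Now apply (8) with $\varsigma=\max_j2^{-d(o,j)/N}\sigma_j$. Since $\|v^o\|\le|v|\le\|v\|_\infty$, we obtain (6) at node $o$. ∎

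### C. Spatial decay

Part (a) of the next lemma is the argument of [6].

**Lemma 2.** *Let $H$ be admissible.*

*(a) If $v$ is supported at distance at least $d$ from $i$, then $\|(H^{-1}v)^i\|\le\frac2mq^d\|v\|$. The same holds for principal block submatrices of $H$.*

*(b) Let $B=B(i,R-1)$ and $S=S(i,R)$. If $(Hu)_B=0$, then*

$$\|u_B\|\le(\kappa-1)\|u_S\|,\qquad\|u^i\|\le2\kappa q^{R-1}\|u_S\| .$$

*In particular, $\mu(R)\le2\kappa q^{R-1}\sqrt{V(R)}$.*

*Proof.* (a) The matrix $X=D^{-1/2}HD^{-1/2}$ has the sparsity of the graph and spectrum in $[1,\kappa]$. The Chebyshev polynomial $Q$ of degree $d$ for this interval, normalized by $Q(0)=1$, is bounded there by $2q^d$. The matrix $X^{-1}-X^{-1}Q(X)$ is a polynomial in $X$ of degree less than $d$, so its $(i,j)$ block vanishes when $d(i,j)\ge d$. Thus

$$(H^{-1}v)^i=\big(D^{-1/2}X^{-1}Q(X)D^{-1/2}v\big)^i,$$

which gives the bound. Principal submatrices retain all the properties used.

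(b) We have $H_{BB}u_B=-C_{BS}u_S$. The right side has norm at most $L\|u_S\|$ and is supported on $S(i,R-1)$. Use $\|H_{BB}^{-1}\|\le1/m$ for the first inequality and (a) for the second. ∎

**Lemma 3.** *In the norm $\|\cdot\|_\infty$, the full-information corrector has factor $\theta\le2\mu(R)$. The patch corrector has factor $\theta\le3\kappa^{3/2}q^{R-1}\sqrt{V(R)}$.*

*Proof.* Put $e=\|x-y^*\|_\infty$. For every $u$ we have $\nabla F(y^*+u)=Hu$, where $H=\int_0^1\nabla^2F(y^*+su)\,ds$ is admissible.

For the full-information corrector, let $u=w-y^*$ on $B(i,R)$ and $u=0$ elsewhere. Since $y^*$ is feasible in the selection of $w$, we have $\|u\|_\infty\le2e$. Also $(Hu)_{B(i,R-1)}=0$. Hence $\|u^i\|\le2\mu(R)e$.

For the patch corrector, let $\hat x$ be the exact minimizer of patch $i$, extended by $x$, and let $u=\hat x-y^*$. Lemma 2(b) applies, with $\|u_S\|\le\sqrt{V(R)}\,e$. It gives

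$$\|u^i\|\le2\kappa q^{R-1}\sqrt{V(R)}\,e,\qquad\|\hat x-x\|\le\kappa\sqrt{V(R)}\,e .$$

The patch problem has the same curvature bounds as $F$. By (9), its iterate after $4R-3$ steps is within $\sqrt\kappa\,q^{R-1}\|\hat x-x\|$ of $\hat x$. Adding the two errors proves the claim. ∎

### D. Hidden motion and proof of Theorem 2

**Lemma 4.** *Let $H$ be admissible, let $(Hu)_{B(o,R-1)}=0$, and put $T=\lfloor(R-1)/K\rfloor$. For every protocol there is a scalar function $s$, with $1$-Lipschitz $(r-1)$-th derivative, such that the cost*

$$F(y;t)=\tfrac12y^THy-s(t)(Hu)^Ty,$$

*whose minimizer is $y^*(t)=s(t)u$, forces*

$$\limsup_{k\to\infty}\mathbb E\|y_k^o-y^{*o}(t_k)\|\ge\|u^o\|\frac{(Th)^r}{r!}.$$

*Here $G=\frac12y^TCy$, and the remaining terms form $\Phi$.*

*Proof.* We may assume $T\ge1$. We first build a pulse $\psi$. Set $\psi=0$ on $(-\infty,0]$ and $\psi(t)=t^r/r!$ on $[0,1]$. For $t\ge1$, set

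$$\psi(t)=\frac{t^r-(t-1)^r}{r!}\,\chi\Big(\frac{t-1}{Z-1}\Big),$$

where $\chi$ is smooth, equals $1$ near $0$, and vanishes on $[1,\infty)$. Then $\psi$ is $C^{r-1}$ and supported in $[0,Z]$. The first factor has degree $r-1$, so Leibniz's rule gives $\psi^{(r)}=O(1/Z)$ on $(1,\infty)$. For a large integer $Z$, therefore, $\psi^{(r-1)}$ is $1$-Lipschitz.

For signs $\varepsilon_\ell\in\{-1,1\}$, let

$$s(t)=(Th)^r\sum_{\ell\ge0}\varepsilon_\ell\,\psi\Big(\frac t{Th}-\ell Z\Big).$$

At $k_\ell=(\ell Z+1)T$ we have $s(t_{k_\ell})=\varepsilon_\ell(Th)^r/r!$.

Changing $\varepsilon_\ell$ changes no observation up to and including period $\ell ZT$. Afterwards it changes costs only at distance at least $R$ from $o$. Periods $\ell ZT+1,\dots,k_\ell$ contain $KT<R$ exchanges. So the law of $y^o_{k_\ell}$ depends only on $\varepsilon_0,\dots,\varepsilon_{\ell-1}$.

By the triangle inequality, one choice of $\varepsilon_\ell$ makes the expected error at $k_\ell$ at least $\|u^o\|(Th)^r/r!$. Choose the signs successively in this way. ∎

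Scaling the vectors in the definition of $\mu(R)$ by $\sigma$ gives

$$\mathcal E(\mathcal G)\ge\mu(R)\,\frac{\sigma h^r}{r!}\Big\lfloor\frac{R-1}K\Big\rfloor^r\qquad(R\ge1).\tag{10}$$

*Proof of Theorem 2.* The lower bound is trivial if $R_*=1$. Otherwise it is (10) at $R=R_*-1$. For the upper bound, use the full-information corrector of radius $R_*$, with $J=1$ and $P=\lceil R_*/K\rceil$, and apply Lemma 3 and (8). ∎

### E. Flows and proof of Theorem 3

A *geodesic tree of depth $R$* is a subtree of $\mathcal G$ with root $o$, in which the depth $|j|$ of every node equals $d(o,j)$ and all leaves have depth $R$. A *unit flow* is a positive function $f$ on its nodes such that $f(o)=1$ and, at each non-leaf, $f$ equals the sum of its values at the children.

**Lemma 5.** *Given a unit flow on a geodesic tree of depth $R\ge1$, put*

$$u^o=1,\qquad u^j=\sqrt{(1-q)f(j)}\;q^{-|j|}\quad(j\ne o),$$

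*and $u=0$ off the tree. There is an admissible $H$ such that $Hu$ vanishes except at the leaves, where $(Hu)^j=\big(m+\frac L4(1-q)\big)u^j$. In particular, if $f(j)\le\lambda^{-|j|}$ throughout the tree, then*

$$\mu(R)\ge\min\{1,(\lambda q^2)^{R/2}\}.$$

*Proof.* Take $p=1$. For larger $p$, use $H\otimes I_p$ and place $u$ in the first coordinate.

For each tree node $j\ne o$ with parent $\pi(j)$, define

$$\alpha_j=q\,u^j/u^{\pi(j)},\qquad(Ay)_j=y^j-\alpha_jy^{\pi(j)}.$$

By conservation of flow, the sum of $\alpha_c^2$ over the children $c$ of a node is $1-q$ at the root and $1$ at every other non-leaf. Hence $A$ is a difference of two maps of norm at most one. So $C=\frac L4A^TA$ satisfies $0\preceq C\preceq LI$, and $H=mI+C$ is admissible.

We have $(Au)_j=(1-q)u^j$, and $\alpha_cu^c=\alpha_c^2u^j/q$ for each child $c$ of $j$. At a non-leaf $j\ne o$ and at the root, respectively,

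$$(A^TAu)^j=(1-q)\Big(1-\frac1q\Big)u^j,\qquad(A^TAu)^o=-(1-q)\frac{1-q}q\,u^o .$$

Both coefficients equal $-(1-q)^2/q=-4m/L$, so $Hu$ vanishes at these nodes. At a leaf, $(A^TAu)^j=(1-q)u^j$. Off the tree, $Hu=0$.

For the last assertion, note that $u^j\le(\lambda q^2)^{-|j|/2}$, and divide $u$ by $\|u\|_\infty$. ∎

*Proof of Theorem 3.* (a) Since $bq^2<1$, we have $q^R\sqrt{V_{\mathcal F}(R)}\to0$. Choose $R$ with $3\kappa^{3/2}q^{R-1}\sqrt{V_{\mathcal F}(R)}\le2\cdot6^{-r}$. Use the patch corrector with $J=1$ and $P=\lceil(4R-3)V_{\mathcal F}(R)/K\rceil$. Lemma 3 and (8) give the bound.

(b) Here $b\ge q^{-2}>1$. Fix $R\ge1$ and $\lambda\in(1,b)$, and let $\Delta$ bound the degrees.

For every integer $U$, some graph of $\mathcal F$ has a ball of radius $U$ with at least $b^U$ nodes. One of the spheres in this ball has at least $b^U/(U+1)$ nodes. Take a breadth-first tree from the center, and keep only this sphere and its ancestors. Let $\omega(j)$ count the nodes of the sphere in the subtree rooted at $j$.

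Choose $o$ to maximize $\omega(j)\lambda^{\operatorname{depth}(j)}$. Comparison with the center gives

$$\omega(o)\ge\frac{(b/\lambda)^U}{U+1}.$$

For large $U$ this exceeds $\Delta^R$, so there are at least $R$ levels below $o$. Together with $o$, the first $R$ of these levels form a geodesic tree, on which $f=\omega/\omega(o)$ is a unit flow. By maximality, $f(j)\le\lambda^{-d(o,j)}$.

Lemma 5 gives $\mu(R)\ge\min\{1,(\lambda q^2)^{R/2}\}$ on this graph. Apply (10) and let $\lambda\uparrow b$ to obtain

$$\sup_{\mathcal G\in\mathcal F}\mathcal E(\mathcal G)\ge\frac{\sigma h^r}{r!}\Big\lfloor\frac{R-1}K\Big\rfloor^r .$$

Since $R$ was arbitrary, the supremum is infinite. ∎

### F. Proof of Theorem 4

*Upper bound.* Use the full-information corrector with

$$R=\Big\lceil\frac{\frac12\log n+r\log\log n}\tau\Big\rceil,\qquad P=1,\qquad J=\lceil R/K\rceil .$$

The $J$ concurrent correctors share each exchange by concatenating their messages. Lemmas 2 and 3 give $\theta\le4\kappa q^{R-1}\sqrt n=O(\log^{-r}n)$, while $\Lambda=O(\log^{r-1}n)$. So Lemma 1 applies with $\rho=O(1/\log n)$, and

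$$\mathcal E(n,\Delta)\le\binom{J+r}r\frac{\sigma h^r}{1-\rho}=(1+o(1))\frac\sigma{r!}\Big(\frac{h\log n}{2K\tau}\Big)^r .$$

*Lower bound.* Let $b=\Delta-1$, so that the hypothesis reads $2\tau\le\log b$. Put $n_d=b^{\lceil2\tau d/\log b\rceil}$. Then $n_0=1$ and $n_{d+1}/n_d\in\{1,b\}$.

Let $\mathcal G$ be the tree of depth

$$R=\Big\lfloor\frac{\log n-2\log\log n}{2\tau}\Big\rfloor$$

in which each node of depth $d<R$ has $n_{d+1}/n_d$ children. Its degrees are at most $\Delta$. It has at most $(R+1)be^{2\tau R}$ nodes, which is at most $n$ for large $n$.

The unit flow $f(j)=1/n_{|j|}$ satisfies $f(j)\le q^{2|j|}$. Lemma 5 with $\lambda=q^{-2}$ gives $\mu(R)\ge1$, and (10) matches the upper bound. ∎

### G. Proof of Theorem 5

Split a vector into its restrictions to the spheres around a node, and apply Lemma 2(a) to each piece. For every admissible $H$ this gives

$$\|H^{-1}v\|_\infty\le\Gamma\|v\|_\infty,\qquad\Gamma=\frac2m\sum_{d\ge0}q^d\sqrt{V(d)} .\tag{11}$$

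(a) If $bq^2<1$, then $\Gamma$ is bounded over $\mathcal F$. The implicit function theorem shows that $y^*$ is $C^r$. Differentiate $\nabla_yF(y^*(t);t)=0$ a total of $l$ times, for $1\le l\le r$. This expresses $\nabla_{yy}F\cdot(y^*)^{(l)}$ as a sum, with coefficients depending only on $l$, of partial derivatives of $\nabla_yF$ applied to derivatives of $y^*$ of orders $1$ to $l-1$. By (11) and induction, $\|(y^*)^{(l)}\|_\infty$ is bounded in terms of $l$, $\beta$ and $\Gamma$.

(b) *Upper bounds.* Here $y^*=H^{-1}a$, so Assumption 2 holds with $\sigma=\Gamma\beta$. Inserting $V(d)\le\min\{3b^d,n\}$ in (11) gives $\Gamma=O(1)$, $O(\log n)$ and $O(n^\gamma)$ in the three cases. Apply Theorem 3(a) in the first case and Theorem 1 in the other two.

*Lower bounds.* Take the complete $b$-ary tree of depth $R=\lfloor\log_bn\rfloor-1$, which has at most $n$ nodes. Let $H$ and $u$ be given by Lemma 5 for the flow $f(j)=b^{-|j|}$.

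If $bq^2>1$, then $u^o=1$ and $\|Hu\|_\infty=O((q\sqrt b)^{-R})=O(n^{-\gamma})$. Lemma 4, applied to $\beta u/\|Hu\|_\infty$, produces a cost in the required class with error $\Omega(\beta n^\gamma(h\log n)^r)$.

If $bq^2=1$, then $\|u\|_\infty=1$. Put $\zeta_j=\min\{1,2(R-|j|)/R\}$ and $\tilde u^j=\zeta_ju^j$. Since $Hu$ is supported on the leaves, where $\zeta$ vanishes,

$$(H\tilde u)^j=\sum_{l\in\mathcal N^j}H^{jl}(\zeta_l-\zeta_j)u^l .$$

This is at most $2\Delta L/R$ in norm, and it is zero for $|j|<\lfloor R/2\rfloor$. Moreover $\tilde u^o=1$. Lemma 4, applied to $\beta R\,\tilde u/(2\Delta L)$ with radius $\lfloor R/2\rfloor$, gives error $\Omega(\beta h^r\log^{r+1}n)$. ∎
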